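# ROBUST ESTIMATION: A SHORT PROOF FOR MINIMUM RISK BOUNDED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Wei (2013) that a clipped affine function of the score minimizes a weighted quadratic risk among the functions with the same bound, mean, and mean derivative. One pointwise inequality is used both to place the clipped function in the class and to show that it is optimal. The normal, continuous, discrete, and parametric versions are treated together, no second moment of the score is used, and uniqueness follows. The assumptions are Wei's smoothness and integrability conditions or weaker ones, read with two conventions implicit in the original proof: functions differentiated in the data are absolutely continuous along lines, and in the discrete case the competing functions vanish off the support. Examples show that the conclusion fails if either convention is omitted.

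2020 *Mathematics Subject Classification*: 62F35.

*Key words and phrases*: Bounded influence, Generalized Huber function, MRB function, Projection inequality, Stein's identity.

## 1. Introduction

The clipped score entered robust estimation as the solution of the minimax problem of Huber (1964). Hampel showed that it also minimizes the asymptotic variance under a bound on the influence function (see Hampel et al. 1986, pp. 117-119, pp. 241-243; Staudte and Sheather 1990, Theorem 4.3). A treatment by Lagrange multipliers, including uniqueness, is given by Rieder (1994, Section 5.5); see also Kohl et al. (2010) and, for the Gumbel model, Gillberg and Gustafsson (2026, Theorem 2). The bound is constant in these results. Wei (2013) allowed a bound depending on the data, and imposed constraints on the derivatives or shifts of the estimating function.

Let $Y$ be a $p\times1$ random vector with density $f(y|\theta)$ with respect to a measure $\lambda$, where $\theta$ ranges over an open set $\Theta\subset R^q$. Let $U(\theta)$ be a nonsingular $m\times m$ matrix and $\|\cdot\|$ the Euclidean norm. Probabilities and expectations are taken under $\theta$.

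**Definition 1.1.** The risk of a measurable $R^m$-valued function $\phi(y,\theta)$ is
$$R(\phi)=E\|U(\theta)\phi(Y,\theta)\|^2 .$$
An almost surely bounded member of a class is a minimum risk bounded (MRB) function if it minimizes $R$ over the class for every $\theta\in\Theta$.

The main result of Wei (2013, Theorems 2.1, 2.3, and 2.4) identifies the MRB functions as generalized Huber functions. Its proof, the only one known to the author, follows Hampel. Two Stein-type lemmas evaluate cross moments. A second-moment expansion, repeated for each version, then replaces the risk by the mean squared distance to the unclipped score.

In this article, that auxiliary least squares problem is bypassed. The two losses are compared pointwise, so only the bounded difference of two competing functions is integrated against the score. The tools are classical. Lemma 5.1 is the obtuse-angle property of the projection onto a ball, with its usual Lipschitz consequence (see Kinderlehrer and Stampacchia 1980, Chapter I). Integrating the derivative of a product with the density is the idea behind Stein's identity (see Stein 1981; Ley et al. 2017). What is needed of both is proved here.

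The theorems are stated in Section 2. Section 3 contains examples concerning the assumptions, and Section 4 compares the two arguments. The complete proofs are in Section 5.

## 2. Minimum Risk Bounded (MRB) Function

For $c\ge0$ and $v\in R^m$, put
$$H(c,v)=\begin{cases}v,&\|v\|\le c,\\ c\,v/\|v\|,&\|v\|>c.\end{cases}$$
Wei's generalized Huber function is $h[c,v,U]=U^{-1}H(c,Uv)$. Throughout, the bound $c(y,\theta)$ is nonnegative and measurable, with $c(Y,\theta)\le C_\theta<\infty$ almost surely (a.s.). The coefficients $M_1(\theta)$ and $M_0(\theta)$ are a real matrix and a real vector with $m$ rows. All conditions are imposed for every $\theta$ and every index $i$.

The operators $D_i$ and the score vector $s=(s_i)$ depend on the setting. Below, $e_i$ is the $i$th unit vector, $f$ is zero outside the sample space, and $s$ is defined where $f>0$.

| Setting | $\lambda$ | $D_i\phi$ | $s_i$ |
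|---|---|---|---|
| continuous | Lebesgue measure | $\partial\phi/\partial y_i$ | $(D_if)/f$ |
| discrete | counting measure on $\{0,1,\ldots\}^p$ | $\phi(y+e_i,\theta)$ | $f(y-e_i)/f(y)$ |
| parametric | arbitrary | $\partial\phi/\partial\theta_i$ | $(D_if)/f$ |

A derivative appearing under an expectation is assumed to exist a.s. Two conventions are also in force.

* **(C1)** A function differentiated with respect to $y_i$ is, on almost every line parallel to $e_i$, absolutely continuous on each compact segment where $f>0$.
* **(C2)** In the discrete setting, the competing functions vanish where $f=0$.

These conventions are not stated in Wei (2013), but they justify the integration by parts and the shift of summation in that paper. Section 3.1 shows that neither can be omitted. If the support is closed under the shifts $y\mapsto y+e_i$, then (C2) is no restriction, because values off the support affect neither the risk nor the constraints below.

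**Definition 2.1.** A function $\phi$ is feasible if $\|U\phi\|\le c$ a.s. and $E\|D_i\phi\|<\infty$. For a feasible $\hat\phi$, the class $\mathcal F(\hat\phi)$ consists of the feasible $\phi$ with
$$E(\phi)=E(\hat\phi),\qquad E(D_i\phi)=E(D_i\hat\phi).$$

According to the setting, this is Wei's class $\mathcal F^n$, $\mathcal F^y$, $\mathcal F^{\Delta y}$, or $\mathcal F^\theta$.

### 2.1. Multivariate normal distribution

**Theorem 2.1.** *In the continuous setting, let $Y$ be nondegenerate normal and let $E|D_ic|<\infty$. Then $\hat\phi=h[c,M_1y+M_0,U]$ is feasible, and every $\phi\in\mathcal F(\hat\phi)$ satisfies*
$$R(\phi)\ \ge\ R(\hat\phi)+R(\phi-\hat\phi).\tag{2.1}$$
*In particular, $\hat\phi$ is the MRB function in $\mathcal F(\hat\phi)$, unique up to a.s. equality.*

This contains Wei (2013, Theorem 2.1). The assumption made there that $\|U(M_1Y+M_0)\|\ne c$ a.s. is not needed.

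### 2.2. General parametric families

In each of the three settings, define
$$\hat\phi=h[c,M_1s+M_0,U]\ \text{ where } f>0,\qquad \hat\phi=0\ \text{ elsewhere}.\tag{2.2}$$

**Theorem 2.2.** *The function (2.2) is feasible, satisfies (2.1) for every $\phi\in\mathcal F(\hat\phi)$, and is therefore the a.s. unique MRB function in $\mathcal F(\hat\phi)$, in each of the following cases.*

*(a) The setting is continuous, $f$ is continuous along almost every line parallel to a coordinate axis, and*
$$E\big(\|s\|+\|D_is\|+|D_ic|\big)<\infty.\tag{2.3}$$

*(b) The setting is discrete.*

*(c) The setting is parametric, (2.3) holds, and:*

*(i) $\|U(M_1s+M_0)\|\neq c$ a.s.;*

*(ii) $U$, $M_1$, and $M_0$ have finite first partial derivatives;*

*(iii) the mean of each $\phi\in\mathcal F(\hat\phi)$ may be differentiated under the integral sign, that is,*
$$D_i\int\phi f\,d\lambda=\int(fD_i\phi+\phi D_if)\,d\lambda,$$
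*with $fD_i\phi$ read as $0$ where $f=0$.*

Under (C1), the continuity in (a) holds if $f$ is positive on $R^p$. It also holds if $f$ is positive exactly on an open box and tends to zero at its faces. Moreover, a square integrable score is integrable. Hence (a) contains parts (a) and (b) of Wei (2013, Theorem 2.3), without the null-set condition imposed there. Part (b) is part (c) of that theorem with both moment conditions removed. Part (c) is Wei (2013, Theorem 2.4) with $E\|s\|<\infty$ in place of $E\|s\|^2<\infty$.

### 2.3. Bayes model

Now let $\theta$ have a prior, and let $E$ and $R$ refer to the joint distribution of $(Y,\theta)$. Let $U$, $M_1$, and $M_0$ be measurable functions of $y$, with $U(Y)$ nonsingular and $c\le C<\infty$ a.s. Take $f$ to be the posterior density. The continuous and discrete settings, their conventions, and (2.2) are read with $\theta$ in place of $y$. Conditional expectations are integrals against the posterior.

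**Theorem 2.3.** *Suppose that the setting is discrete, or that it is continuous, (2.3) holds, and almost every posterior density is continuous along almost every coordinate line. Then (2.1) holds for every feasible $\phi$ such that*
$$E(\phi\mid Y)=E(\hat\phi\mid Y),\qquad E(D_i\phi\mid Y)=E(D_i\hat\phi\mid Y)\quad a.s.$$
*If $U(Y)$, $U(Y)^{-1}$, and $M_1(Y)$ are bounded, then $\hat\phi$ is itself feasible and a.s. bounded.*

Thus the risk comparison in Wei (2013, Theorem 2.5) holds under the hypotheses stated there, read with (C1) and (C2). The bound on $U(Y)^{-1}$ in the last assertion is additional. Without it, $\hat\phi$ need not be bounded, as shown in Section 3.3.

## 3. Examples

In this section $p=m=1$, and $U=1$ unless otherwise stated. None of the examples is used in the proofs.

### 3.1. The two conventions

Suppose that (C1) is replaced by differentiability almost everywhere. Let $Y$ be standard normal, $c=1$, and $M_1s+M_0=y$. Then $E(\hat\phi)=0$ and $E(\hat\phi')=\kappa$, where $\kappa=P(|Y|<1)$. The sawtooth function
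$$\phi_n(y)=\kappa\,(y-k/n)\quad\text{for } |y-k/n|<1/(2n),\quad k=0,\pm1,\ldots,$$
has the same two moments and is bounded by $1/(2n)$. Its risk tends to zero, so $\hat\phi$ is not optimal.

Jumps in $c$ or $s$ have the same effect. If $c$ is changed to the indicator of $\{|y|>1\}$, then $\hat\phi=c\,\mathrm{sign}(y)$. If $f=e^{-|y|}/2$, $c=2$, $M_1=-1$, and $M_0=0$, then $\hat\phi=\mathrm{sign}(y)$. In both cases the two moments vanish, and the zero function has smaller risk.

For (C2), let $Y$ be uniform on $\{0,1\}$, $c=1$, $M_1=2$, and $M_0=-1$. At $y=0,1,2$, the function $\hat\phi$ takes the values $-1,1,0$. The function with values $0,0,1$ has the same mean $0$ and the same shifted mean $1/2$, but its risk is $0$ instead of $1$.

### 3.2. Additional distributions

The gamma density with shape $\alpha>2$ and unit scale has $s=(\alpha-1)/y-1$, and satisfies Theorem 2.2 (a) for constant $c$. Its support is neither the whole line nor a bounded interval. The discrete density proportional to $\exp(-3^y)$ is covered by Theorem 2.2 (b), although $E(s^2)=\infty$. Neither satisfies the hypotheses of Wei (2013, Theorem 2.3).

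### 3.3. The Bayes weight matrix

Let $Y$ and $\theta$ be independent standard normal variables, $U(y)=\exp(-y^2)$, $c=1$, $M_1=-1$, and $M_0=0$. Then $\hat\phi$ is $\theta$ clipped at $\pm\exp(y^2)$. It is not a.s. bounded, although $U$, $M_1$, and $M_0$ are bounded.

## 4. Discussions

The simplification consists in removing three parts of the argument in Wei (2013).

* **The second-moment expansions.** The quantity $E\|U\phi-U(M_1s+M_0)\|^2$ is never formed. Its covariance and trace terms disappear, and so does the use of a square integrable score.
* **The separate normal theory.** The Gaussian lemma, the standardization of $Y$, and the vectorized cross moments are unnecessary, because $y$ is an affine function of the normal score.
* **The Stein identity for unbounded functions and the cases for the support.** Only a bounded difference with zero moments is tested. No cross moment has to be evaluated in terms of the constraints, and one observation disposes of the boundary terms for every support.

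Two further steps are asserted without details in the original: that clipping solves the auxiliary problem, and that the clipped function has an integrable derivative. The single inequality (5.1) replaces the first and yields the second. No new idea is claimed for Hampel's classical problem with a constant bound, where the projection principle and uniqueness are well known.

## 5. Proofs

The arguments $y$ and $\theta$ are omitted where possible. Theorem 2.2 is proved first, since the other two theorems follow from it.

### 5.1. Theorem 2.2

The proof rests on the following property of clipping.

**Lemma 5.1.** *If $\|u\|\le c$ and $H=H(c,v)$, then*
$$(v-H)^t(u-H)\le0.\tag{5.1}$$
*Consequently, for all $c,c'\ge0$ and $v,v'\in R^m$,*
$$\|H(c,v)-H(c',v')\|\le|c-c'|+\|v-v'\|.\tag{5.2}$$

#### 5.1.1. Proof of Lemma 5.1

If $\|v\|\le c$, then $v-H=0$. Otherwise, with $e=v/\|v\|$, the left side of (5.1) equals $(\|v\|-c)(e^tu-c)\le0$.

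Put $H'=H(c,v')$. Adding (5.1) for the pairs $(v,u)=(v,H')$ and $(v',H)$ gives $\|H-H'\|^2\le(v-v')^t(H-H')$, so $\|H-H'\|\le\|v-v'\|$. Changing $c$ to $c'$ moves $H'$ along its ray by at most $|c-c'|$. $\square$

#### 5.1.2. Proof of Theorem 2.2

Where $f>0$, put $v=U(M_1s+M_0)$ and $H=H(c,v)=U\hat\phi$. The score is integrable in every case; in (b) this follows from $s_i\ge0$ and $E(s_i)\le\sum_yf(y-e_i)=1$.

*Feasibility.* By definition, $\|H\|\le c$. In (b), $\hat\phi$ is bounded on the support and zero elsewhere, so it is feasible.

In (a), (5.2) transfers absolute continuity from $c$ and $s$ to $H$. In (c), condition (i) ensures that, a.s., $H$ is given near $(c,v)$ by one of the smooth formulas $v$ and $cv/\|v\|$. In both cases $D_iH$ exists a.s., and (5.2) applied to difference quotients gives
$$\|D_iH\|\le|D_ic|+\|D_iv\|.\tag{5.3}$$
The right side is integrable by (2.3), since $D_iv$ is affine in $s$ and $D_is$ with nonrandom coefficients. Hence $D_i\hat\phi=U^{-1}D_iH+(D_iU^{-1})H$ is integrable.

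*Orthogonality.* Let $\phi\in\mathcal F(\hat\phi)$ and $d=\phi-\hat\phi$. Then $d$ is a.s. bounded, and $E(d)=E(D_id)=0$ for every $\theta$. The claim is that
$$E(s_id)=0.\tag{5.4}$$

In (a), Fubini's theorem and (C1) show that the following hold on almost every line parallel to $e_i$. The density $f$ is continuous and integrable. On the open set $\{f>0\}$, $d$ is bounded, and $fd$ is locally absolutely continuous with integrable derivative $(D_id+s_id)f$.

At each end of each component interval of this set, $f$ tends to zero along some sequence: by continuity at a finite end, and by integrability at an infinite end. The same is true of $fd$, so its derivative integrates to zero over the interval. Summing over the intervals and integrating over the lines gives $E(D_id+s_id)=0$, and hence (5.4).

In (b), $d$ vanishes where $f=0$, so
$$E(s_id)=\sum_yd(y)f(y-e_i)=E(D_id)=0.$$

In (c), $D_if=0$ wherever $f=0$ and the derivative exists, because a zero of $f$ is an interior minimum in $\theta$. Subtracting condition (iii) for $\hat\phi$ from that for $\phi$ therefore gives $E(D_id+s_id)=D_iE(d)=0$, and hence (5.4).

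*Optimality.* By (5.1) with $u=U\phi=H+Ud$,
$$\|U\phi\|^2-\|U\hat\phi\|^2-\|Ud\|^2=2H^tUd\ \ge\ 2v^tUd\quad a.s.$$
The right side is a linear combination, with nonrandom coefficients, of the components of $d$ and of the vectors $s_id$. All of these have mean zero. Taking expectations gives (2.1). If $R(\phi)=R(\hat\phi)$, then $R(d)=0$, so $d=0$ a.s. $\square$

### 5.2. Proof of Theorem 2.1

Let $Y$ have mean $\nu$ and covariance matrix $\Sigma$. Then $s=-\Sigma^{-1}(y-\nu)$, so the conditions of Theorem 2.2 (a) hold. Since
$$M_1y+M_0=(-M_1\Sigma)s+(M_1\nu+M_0),$$
the function $\hat\phi$ has the form (2.2). $\square$

### 5.3. Proof of Theorem 2.3

Parts (a) and (b) of Theorem 2.2 concern one density at a time. By Fubini's theorem, they apply to the posterior density and to $\phi(y,\cdot)$ for almost every $y$. This gives (2.1) conditionally on $Y$. Each term is at most $4C^2$, and integration over $Y$ gives (2.1).

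Under the additional bounds, $\hat\phi=U^{-1}H$ is a.s. bounded. In the discrete setting so is $D_i\hat\phi$, since $\hat\phi$ vanishes off the support. In the continuous setting, $D_i\hat\phi=U^{-1}D_iH$ is integrable by (5.3) and (2.3), because $D_iv=UM_1D_is$. $\square$
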